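\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\BF}{\mathrm{BF}_{01}}
\newcommand{\EBF}{\mathrm{EBF}_{01}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{\bf A sharp threshold for the strong consistency of the exact Kendall Bayes factor under independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The closed-form Bayes factor of Zhang, Ye and Wang for Kendall's $\tau$ combines a truncated normal prior with a normal approximation to the distribution of the test statistic. We study what happens when the approximation is removed, so that the Bayes factor uses the exact distribution of the same statistic and the same prior for $\tau$. The margins are continuous and the null hypothesis is independence. Under the null hypothesis, the exact Bayes factor is always consistent in probability, but it need not be consistent almost surely. For fixed hyperparameters, almost sure consistency holds if the height of the copula density has a bounded prior moment of order $\eta>1/4$, conditionally on values of $\tau$ near zero. For every $0\le\eta<1/4$ we construct a model with a bounded moment of order $\eta$ in which it fails. In that model the true null hypothesis is rejected at $N^{(1-4\eta)/(2-4\eta)+o(1)}$ of the first $N$ sample sizes, and this exponent is the largest possible. The proofs rest on a bound for the point probabilities of Kendall's statistic that is uniform over all copulas.
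\end{abstract}

\section{Introduction}\label{sec:intro}

Kendall's $\tau$ coefficient \citep{Kendall} measures association by comparing the numbers of concordant and discordant pairs in a sample. Let $(x_1,y_1),(x_2,y_2),\ldots$ be independent observations from a distribution with continuous margins and copula $C$, and let $\tau=\tau(C)$ be the population coefficient. We consider the hypotheses
\begin{equation}\label{hyp}
H_0: X \text{ and } Y \text{ are independent}\quad\text{versus}\quad H_1:\tau\ne0 .
\end{equation}
Let $D_n$ be the number of discordant pairs among the first $n$ observations. The sample coefficient is $\hat\tau_n=t_n(D_n)$ and the standardized statistic is $T^\ast=T_n(D_n)$, where
\[
t_n(k)=1-\frac{4k}{n(n-1)},\qquad T_n(k)=\frac{n(n-1)/4-k}{\sigma_n},\qquad \sigma_n^2=\frac{n(n-1)(2n+5)}{72}.
\]

Since $\tau$ does not determine a likelihood for the data, \citet{YJ} based a Bayes factor on the limiting distributions of $T^\ast$, following the approach of \citet{Johnson}. \citet{vanDoorn} supplied a default prior. \citet{ZYW} then proposed the truncated normal prior $TN(\lambda_n,\kappa_n^2,-1,1)$. With $\pi_n$ denoting its density and $\phi$ the standard normal density, their Bayes factor for the null value $\tau=0$ is
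\begin{equation}\label{BF}
\BF=\frac{\phi(T^\ast)}{\int_{-1}^1\phi(T^\ast-3\sqrt n\,t/2)\,\pi_n(t)\,dt}.
\end{equation}
They evaluated it in closed form and gave conditions for its consistency, allowing $\kappa_n$ to decrease like $n^{-b}$ with $b<1/2$.

A natural improvement of (\ref{BF}) is to remove the normal approximation. One specifies a distribution of copulas for each value of $\tau$, keeps the prior $\pi_n$, and computes the exact probability of the observed $T^\ast$ under each hypothesis. The result is also the target of approximate Bayesian computation with summary statistic $T^\ast$ and zero tolerance. \citet{Marin} gave conditions under which Bayes factors based on summary statistics are consistent in probability. Their results do not describe a single growing data set. The usual optional stopping guarantees \citep[see][]{Hendriksen} do not apply either, because the likelihood ratios of an insufficient statistic need not form a martingale.

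To settle the question one needs the individual probabilities $P_C(D_n=k)$, uniformly in $C$. \citet{Schein} found the order of the probability that a $U$-statistic lies in a window of width of order $1/n$, for a fixed kernel and distribution. Such a window contains on the order of $n$ values of $D_n$. The edge-statistics theorem of \citet[Theorem 1.3]{KS}, applied to the graph of discordant pairs, gives $P_C(D_n=k)=O(n^{-1/2})$ when $t_n(k)$ stays away from $\pm1$. This bound is uniform, but it does not distinguish regular copulas from singular ones and is too large to yield almost sure consistency.

In this paper we determine how far the consistency of (\ref{BF}) under $H_0$ extends to the exact Bayes factor. The answer depends on the order $\eta$ of a conditional prior moment of the height of the copula density, defined in Section \ref{sec:model}. For $\kappa_n$ proportional to $n^{-b}$, $0\le b<1/2$, and $\lambda_n=O(\kappa_n)$, the results are as follows.
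\begin{itemize}
\item For $0\le\eta\le1/2$ and $|T^\ast|\le\sqrt{\log n}$, the closed form exceeds the exact Bayes factor by a factor of at most $n^{1-2\eta+o(1)}$. For every $\eta<1/2$ this exponent is attained.
\item Under $H_0$, the exact Bayes factor tends to infinity almost surely if $\eta>1/4+b/2$. For every smaller $\eta$ there is a model in which it almost surely takes arbitrarily small values.
\item For $b=0$ and $\eta<1/4$, we find the exact worst-case growth exponent of the number of sample sizes at which it wrongly rejects $H_0$.
\end{itemize}
Thus replacing the approximate likelihood by the correct one can destroy a property that the approximation has.

Section \ref{sec:inference} defines the exact Bayes factor and states the upper bounds and the matching construction. Section \ref{sec:example} gives a numerical illustration, and Section \ref{sec:remarks} lists what remains open. The proofs are in the Appendix.

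\section{Bayesian inference}\label{sec:inference}

We set up the models in Section \ref{sec:model}, bound the exact Bayes factor in Section \ref{sec:upper}, and show in Section \ref{sec:lower} that the bounds are attained.

\subsection{Exact modeling of the test statistic}\label{sec:model}

Throughout the paper we assume that
\begin{equation}\label{hyper}
\kappa_n=\kappa n^{-b},\qquad \lambda_n=O(\kappa_n),\qquad \kappa>0,\quad 0\le b<1/2 .
\end{equation}
The case $b=0$ covers all fixed hyperparameters, including the default $(\lambda_n,\kappa_n)=(0,1)$ of \citet{ZYW}. The law of the iterated logarithm gives
\begin{equation}\label{workingrate}
\BF=n^{1/2-b+o(1)}\quad\text{almost surely under }H_0;
\end{equation}
see Lemma \ref{lem:null}. In particular, the rule that rejects when $\BF<1$ makes only finitely many errors under $H_0$.

A \emph{model} is a measurable family $(\Pi_t)_{-1<t<1}$, not depending on $n$, in which $\Pi_t$ is a probability distribution on the copulas with $\tau(C)=t$. For a one-parameter copula family, each $\Pi_t$ is a point mass. Writing $P_0$ for probability under independence, put
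\[
p_n(k)=P_0(D_n=k),\qquad m_n(k)=\int_{-1}^1\!\int P_C(D_n=k)\,\Pi_t(dC)\,\pi_n(t)\,dt .
\]
The \emph{exact Bayes factor} and its discrepancy from (\ref{BF}) are
\[
\EBF=\frac{p_n(D_n)}{m_n(D_n)}\in(0,\infty],\qquad R_n=\frac{\BF}{\EBF}.
\]
The ratio $R_n$ is the factor by which the closed form overstates the evidence for $H_0$. We write $R_n(k)$ for its value when $D_n=k$, and call $k$ \emph{central} if $|T_n(k)|\le\sqrt{\log n}$.

Let $f_C$ be the density of the absolutely continuous part of $C$. We define the \emph{height} of $C$ by
\[
M(C)=\inf\Bigl\{M\ge1:\ \iint\min\{f_C(x,y),M\}\,dx\,dy\ge\tfrac12\Bigr\},\qquad \inf\emptyset=\infty .
\]
If $C$ is absolutely continuous, then $M(C)$ is finite and at most $\|f_C\|_\infty$. For $0<\eta\le1/2$, a model satisfies \emph{condition} $A(\eta)$ if
\[
\sup_{|t|\le\delta}\int M(C)^\eta\,\Pi_t(dC)<\infty\quad\text{for some }\delta>0 .
\]
With the convention $\infty^0=1$, every model satisfies $A(0)$.

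\citet{ZYW} ran their simulations with the normal, Frank, Clayton and Gumbel families. Each of these, reflected where necessary to cover negative $\tau$, satisfies $A(1/2)$. Indeed, their densities tend pointwise to 1 as $\tau\to0$, so $M(C)=1$ for small $|\tau|$.

\subsection{Bounds for the exact Bayes factor}\label{sec:upper}

We first bound the exact likelihood. No smoothness of $C$ or nondegeneracy of the statistic is required.

\begin{theorem}\label{thm:point}
For every $\epsilon>0$ there is a constant $K_\epsilon$ such that, for all copulas $C$, all $n\ge2$ and all integers $0\le k\le\binom n2$,
\begin{equation}\label{point}
P_C(D_n=k)\le K_\epsilon\,n^{\epsilon}\,\frac{\min\{\sqrt{M(C)},\,n\}}{n\,\{1+n|t_n(k)-\tau(C)|\}} .
\end{equation}
\end{theorem}

When $|t_n(k)-\tau(C)|$ is of order $n^{-1/2}$, the normal approximation gives $k$ a probability of order $n^{-3/2}$. Theorem \ref{thm:point} limits the excess over this value to a factor $n^{o(1)}\min\{\sqrt{M(C)},n\}$. It leads to bounds on both the size and the frequency of the discrepancy. Let
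\[
W_N(\gamma)=\#\{2\le n\le N:\ R_n\ge n^\gamma\}.
\]

\begin{theorem}\label{thm:upper}
Assume (\ref{hyper}), and let the model satisfy $A(\eta)$, where $0\le\eta\le1/2$.
\begin{enumerate}
\item[(i)] Uniformly over central $k$, we have $R_n(k)\le n^{1-2\eta+o(1)}$.
\item[(ii)] If $0<\gamma<1-2\eta$, then $W_N(\gamma)\le N^{1-\gamma/(1-2\eta)+o(1)}$ almost surely under $H_0$.
\end{enumerate}
\end{theorem}

For the four families above, part (i) shows that at central outcomes the closed form never overstates the evidence for $H_0$ by a power of $n$.

\subsection{A model that attains the bounds}\label{sec:lower}

Let $0<v<1$ and let $J\ge16$ be an integer. Place $J$ squares of side $v/J$ along the decreasing diagonal of $[0,v]^2$, and $J$ squares of side $(1-v)/J$ along the increasing diagonal of $[v,1]^2$. Spread uniformly over each square a mass equal to its side length. This defines a copula $C_{v,J}$.

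Two observations in $[0,v]^2$ are discordant with probability $1-1/(2J)$, and two in $[v,1]^2$ with probability $1/(2J)$. A pair with one observation in each block is concordant. Hence
\begin{equation}\label{tauv}
\tau(C_{v,J})=1-2v^2+(2v-1)/J .
\end{equation}
On $0.6\le v\le0.8$ this function has derivative less than $-2$, and its range contains $[-1/5,1/5]$. Let $v_J(t)$ be its inverse there. The density of $C_{v_J(t),J}$ is at most $5J$.

Fix $0\le\eta<1/2$. Let $\omega_J$ be the probability distribution on $J\in\{2^4,2^5,\ldots\}$ proportional to $J^{-\eta}(\log J)^{-2}$. The model $\Pi^{\eta}$ is defined as follows.
\begin{itemize}
\item If $0<|t|\le1/5$, then with probability $1/\log(1/|t|)$ draw $J$ from $\omega$ and take $C_{v_J(t),J}$.
\item In all other cases take the Frank copula with $\tau=t$, which is the independence copula at $t=0$.
\end{itemize}
Every copula in this model has a bounded density. As $t\to0$, $\Pi^\eta_t$ converges weakly to the point mass at independence, so the hypotheses in (\ref{hyp}) are nested. Since $\sum_J\omega_JJ^\eta<\infty$, condition $A(\eta)$ holds, even with $\|f_C\|_\infty$ in place of $M(C)$.

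\begin{theorem}\label{thm:lower}
Assume (\ref{hyper}), let $0\le\eta<1/2$, and use the model $\Pi^\eta$. For each $\gamma$ with $1/2-\eta\le\gamma<1-2\eta$, almost surely under $H_0$,
\[
W_N(\gamma)=N^{1-\gamma/(1-2\eta)+o(1)}\qquad\text{and}\qquad \limsup_{n\to\infty}\frac{\log R_n}{\log n}=1-2\eta .
\]
\end{theorem}

The starting point is a familiar example from the study of edge statistics \citep[see][]{Alon}. A random induced subgraph of a clique plus isolated vertices always has a triangular number of edges. Our copulas thicken this example, so that $m_n$ has narrow peaks about $n/\sqrt2$ apart. Under independence, one new observation can increase $D_n$ by any integer from 0 to $n-1$, so a peak is always within reach while $D_n$ is central. Theorem \ref{thm:point} is used again to show that the peaks are wide enough to be hit at the stated rate.

Combining these results with (\ref{workingrate}) gives the threshold.

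\begin{corollary}\label{cor}
Assume (\ref{hyper}), put $\eta^\ast=1/4+b/2$, and suppose that $H_0$ is true.
\begin{enumerate}
\item[(i)] For every model, $\EBF\to\infty$ in probability.
\item[(ii)] If the model satisfies $A(\eta)$ for some $\eta>\eta^\ast$, then $\EBF\to\infty$ almost surely.
\item[(iii)] If $0\le\eta<\eta^\ast$, then the model $\Pi^\eta$ satisfies $A(\eta)$, but almost surely
\[
\liminf_{n\to\infty}\frac{\log\EBF}{\log n}=-2(\eta^\ast-\eta)<0 .
\]
\item[(iv)] Let $b=0$ and $0\le\eta<1/4$. For every model satisfying $A(\eta)$, almost surely
\[
\#\{2\le n\le N:\ \EBF<1\}\le N^{(1-4\eta)/(2-4\eta)+o(1)},
\]
with equality for the model $\Pi^\eta$.
\end{enumerate}
\end{corollary}

In case (iii), an analyst who samples until $\EBF<\alpha$ rejects the true null hypothesis with probability one, however small $\alpha>0$ is. This happens although the null distribution of the ranks is completely specified, the prior is proper, and $P_0(\EBF\le\alpha)\le\alpha$ at every fixed $n$. The failure persists in any mixture of models that gives $\Pi^\eta$ positive weight, since mixing reduces $m_n$ by at most a constant factor.

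With fixed hyperparameters there is no corresponding failure for alternatives drawn from the prior. The prior predictive probability that $|\hat\tau_n|\ge\epsilon$ and $\EBF\ge1/n$ is at most $nP_0(|\hat\tau_n|\ge\epsilon)$, which is summable by (\ref{hoeff}) below. Since $\hat\tau_n\to\tau\neq0$, it follows that $\EBF\to0$ almost surely for almost every such copula.

\section{A numerical illustration}\label{sec:example}

The peaks are visible at moderate sample sizes. Consider the limiting family $J=\infty$, in which the copula lies on two line segments and $\tau=1-2v^2$. Then $D_n=\binom G2$, where $G$ is binomial with parameters $n$ and $v$. For $g\ge2$,
\[
m_n\Bigl(\binom g2\Bigr)=\int_0^1\binom ng v^g(1-v)^{n-g}\,4v\,\pi_n(1-2v^2)\,dv .
\]

Take $(\lambda_n,\kappa_n)=(0,1)$ and $n=120$. Suppose that exactly half of the 7140 pairs are discordant, so that $T^\ast=0$. Then $\BF\approx11.2$. However, $3570=\binom{85}2$, and the integral gives $m_n(3570)\approx0.0135$, while the normal approximation gives $p_n(3570)\approx0.0018$. Thus $\EBF\approx0.13$. The closed form favors independence by about 11 to 1, whereas the exact Bayes factor favors association by about 7.5 to 1. These rounded values are not used in the proofs.

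\section{Concluding remarks}\label{sec:remarks}

Under independence, the closed-form Bayes factor for Kendall's $\tau$ and its exact counterpart are both consistent in probability. Almost sure consistency of the exact version depends on a feature of the model that the prior for $\tau$ does not reveal, namely the weight given to nearly singular copulas. The critical moment order is $1/4+b/2$. Standard copula families lie above this threshold, but boundedness of each copula density is not enough.

We have not settled the critical case $\eta=\eta^\ast$, nor whether Theorem \ref{thm:upper}(ii) is sharp for $\gamma<1/2-\eta$. Theorem \ref{thm:point} holds for every value of $\tau$, but the other results use the distribution of the ranks under independence. Their extension to the composite hypothesis $\tau=\tau_0$ remains open.

\section*{Appendix}

The letters $c$ and $K$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. They never depend on $n$, $k$, $J$ or $C$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, with the same uniformity. We write $L=\log n$ and may assume that $n$ is large.

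We regard $C$ as a probability measure on $[0,1]^2$ and take the observations $Z_1,Z_2,\ldots$ to have law $C$. Let $d(z,z')$ be the indicator of discordance, and put $q=(1-\tau)/2$ and $h(z)=E\,d(z,Z_1)-q$. The decomposition of \citet{H48} is
\begin{equation}\label{decomp}
D_n=\binom n2q+(n-1)H_n+U_n,\qquad H_n=\sum_{i=1}^nh(Z_i).
\end{equation}
Here $|h|\le1$, and $U_n$ is the sum over pairs of a degenerate kernel bounded by 2. A product of $2r$ terms of $U_n$ has mean zero unless every index in it occurs at least twice. Hence $EU_n^{2r}\le K_rn^{2r}$ for every integer $r\geq 1$, and
\begin{equation}\label{remainder}
P_C(|U_n|>n^{1+\epsilon})\text{ is negligible for every }\epsilon>0 .
\end{equation}
We also use the inequality of \citet[Section 5]{H63},
\begin{equation}\label{hoeff}
P_C(|\hat\tau_n-\tau|\ge u)\le2\exp(-\lfloor n/2\rfloor u^2/2).
\end{equation}

By (\ref{hyper}), the $N(\lambda_n,\kappa_n^2)$ density is at most $Kn^b$ everywhere and at least $cn^b$ on $[-n^{-b},n^{-b}]$. In particular it gives $[-1,1]$ mass at least $c$. Therefore
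\begin{equation}\label{prior}
\pi_n\le Kn^b,\qquad \pi_n(t)\ge cn^b\ \text{ for }|t|\le n^{-b},\qquad
\sup_{|s|\le1}\int_{-1}^1\frac{\pi_n(t)\,dt}{1+n|s-t|}\le Kn^{b-1}L .
\end{equation}

\begin{lemma}\label{lem:null}
Uniformly over central $k$, we have $p_n(k)\asymp n^{-3/2}\phi(T_n(k))$ and
\begin{equation}\label{Rm}
R_n(k)\asymp n^{2-b}m_n(k).
\end{equation}
Under $H_0$, almost surely $T^\ast=O(\sqrt{\log\log n})$, and (\ref{workingrate}) holds.
\end{lemma}

\noindent\emph{Proof.}
The local limit theorem for $p_n$ is classical \citep[see][]{Bender}; we recall the argument to obtain the error term. Under $H_0$, $D_n$ has the law of a sum of independent uniform variables on $\{0,\ldots,j-1\}$, $1\le j\le n$. Its centered characteristic function is
\[
\prod_{j=1}^n\frac{\sin(j\theta/2)}{j\sin(\theta/2)} .
\]
The power series of $\log(\sin x/x)$ in $x^2$ has negative coefficients. So for $|\theta|\le1/n$ the product equals $\exp(-\sigma_n^2\theta^2/2-\rho)$ with $0\le\rho\le Kn^5\theta^4$.

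For $1/n\le|\theta|\le\pi$, each factor with $j\ge n/2$ has modulus at most $1-c$. This follows from the same series if $j|\theta|<2\pi$, and from $|\sin(\theta/2)|\ge|\theta|/\pi$ otherwise. Fourier inversion now gives $\sigma_np_n(k)=\phi(T_n(k))+O(1/n)$. Since $\phi(T_n(k))\ge cn^{-1/2}$ for central $k$, the first claim follows.

For central $k$, the denominator of (\ref{BF}) is of order $n^{b-1/2}$, by (\ref{prior}) and $\sqrt{L/n}=o(n^{-b})$. Thus $\BF\asymp n^{1/2-b}\phi(T^\ast)$, which gives (\ref{Rm}).

Finally, $H_n=O(\sqrt{n\log\log n})$ almost surely by the law of the iterated logarithm, and $U_n=O(n^{5/4})$ almost surely by (\ref{remainder}). The remaining claims follow from (\ref{decomp}).
\qed

\vskip3mm
\noindent{\bf Proof of Theorem \ref{thm:point}}

We first show that the distribution of $D_n$ is smooth on a scale of about $n/\sqrt{M(C)}$. We then bound its mass in a window of length about $n$. The first step of the next proof is the standard decoupling device; see \citet{Gotze} and \citet{CTV}.

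\begin{lemma}\label{lem:cf}
Let $M=M(C)<\infty$. If $L^4\sqrt M/n\le|\theta|\le\pi$, then $|Ee^{i\theta D_n}|\le Ke^{-cL^2}$, where $c$ and $K$ are absolute constants.
\end{lemma}

\noindent\emph{Proof.}
(a) \emph{Decoupling.} Let $V$ consist of the last $m=\lfloor n/2\rfloor$ observations, and let $V'$ be an independent copy. Put
\[
F(z)=\sum_{z'\in V}d(z,z')-\sum_{z'\in V'}d(z,z').
\]
Condition on the first $n-m$ observations and apply the Cauchy--Schwarz inequality. When the square is expanded using $V$ and $V'$, the pairs within the first $n-m$ observations cancel. Integrating out these observations gives
\[
|Ee^{i\theta D_n}|^2\le E\Bigl|\int e^{i\theta F}\,dC\Bigr|^{m}.
\]
From now on let $V$ and $V'$ be independent Poisson processes with intensity $mC$. Both have exactly $m$ points with probability at least $c/n$, and conditioning on this event restores their original law. The inequality therefore remains true with an extra factor $Kn$.

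(b) \emph{Reduction to vertical increments.} Let $f=\min(f_C,M)$. By continuity in $M$, we have $\iint f\ge1/2$. Both marginal densities of $f$ are at most 1. On $[0,1]^3$ define
\[
d\nu=f(x,y)f(x,y')\,dx\,dy\,dy',\qquad \zeta(x,y,y')=1-\cos\bigl[\theta\{F(x,y)-F(x,y')\}\bigr].
\]
Let $f_1(x)=\int f(x,y)\,dy$ and $f_2(x)=|\int e^{i\theta F(x,y)}f(x,y)\,dy|$. Then $f_2\le f_1\le1$ and $\int(f_1^2-f_2^2)\,dx=\int\zeta\,d\nu$. Hence
\[
\Bigl|\int e^{i\theta F}dC\Bigr|\le1-\int(f_1-f_2)\,dx\le1-\frac12\int\zeta\,d\nu,
\]
and so
\begin{equation}\label{decouple}
|Ee^{i\theta D_n}|^2\le Kn\,E\exp\Bigl(-\frac m2\int\zeta\,d\nu\Bigr).
\end{equation}

The increment $F(x,y)-F(x,y')$ depends only on the points whose ordinates lie between $y$ and $y'$. Each such point contributes $\pm1$, with opposite signs for $V$ and $V'$. As $C$ has uniform margins, the increment is a difference of two independent Poisson variables with mean $u/2$, where $u=2m|y-y'|$. Its fourth moment is $u+3u^2$. Consequently,
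\begin{equation}\label{zeta}
E\zeta=1-e^{-u(1-\cos\theta)}\ge c\min(1,u\theta^2),\qquad
E\zeta^2\le\min(4,u^2\theta^4)\ \text{ if }u\ge1 .
\end{equation}

(c) \emph{The mean in a strip.} Divide $[0,1]$ into $r=\lceil L^2\rceil$ equal intervals $I$. Each strip $[0,1]\times I$ has $f$-mass at most $1/r$. Hence at least $r/4$ strips have $f$-mass at least $1/(4r)$. Fix one of them and put
\[
S_I=\int_{[0,1]\times I\times I}\zeta\,d\nu .
\]
By the Cauchy--Schwarz inequality, $\nu([0,1]\times I\times I)\ge1/(16r^2)$. Since $f\le M$, the part on which $|y-y'|<1/(64Mr)$ has $\nu$-mass at most $1/(32r^2)$. Applying (\ref{zeta}) on the rest gives
\begin{equation}\label{stripmean}
ES_I\ge\frac c{r^2}\min\Bigl(1,\frac{m\theta^2}{Mr}\Bigr)\ge\frac{cL^2}n .
\end{equation}

(d) \emph{The second moment in a strip.} Write $S_I=S'+S''$, where $S'$ is the integral over $u\ge1$ and $S''$ the integral over $u<1$. Minkowski's inequality and (\ref{zeta}) give $(ES'^2)^{1/2}\le K\,ES'$.

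Two triples with $u<1$ have independent values of $\zeta$ unless their $y$-coordinates differ by at most $1/m$. The $y$-marginal of $\nu$ has density at most 1, and $0\le\zeta\le2$. Hence $\mathrm{Var}(S'')\le(4/m)ES''$, which is at most $K(ES_I)^2$ by (\ref{stripmean}). Thus $ES_I^2\le K(ES_I)^2$, and the Paley--Zygmund inequality gives $P(S_I\ge ES_I/2)\ge c$.

The variables $S_I$ for different strips are independent. So $\int\zeta\,d\nu\ge cL^2/n$ outside an event of probability at most $(1-c)^{r/4}$. Substituting into (\ref{decouple}) proves the lemma.
\qed

\begin{lemma}\label{lem:window}
For every $\epsilon>0$ and $0\le k\le\binom n2$,
\[
P_C(|D_n-k|\le n^{1+\epsilon})\le\frac{K_\epsilon\,n^{2\epsilon}}{1+n|t_n(k)-\tau|}.
\]
\end{lemma}

\noindent\emph{Proof.}
Put $x=n\{\tau-t_n(k)\}/4$ and $s^2=\mathrm{Var}(H_n)$. By (\ref{decomp}) and (\ref{remainder}), the probability is at most $P(|H_n-x|\le4n^\epsilon)$ plus a negligible term.

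If $|x|\ge8n^\epsilon(1+s)$, this event implies $|H_n|\ge4n^\epsilon(1+s)$, which has negligible probability by Bernstein's inequality. Otherwise $1+|x|\le9n^\epsilon(1+s)$. Since $|h|\le1$, the Berry--Esseen error for $H_n/s$ is at most $K/s$. Using this when $s\ge1$, and the trivial bound when $s<1$, we get
\[
P(|H_n-x|\le4n^\epsilon)\le\frac{Kn^\epsilon}{1+s}\le\frac{Kn^{2\epsilon}}{1+|x|}.
\]
The negligible terms are absorbed because $|x|\le n/2$.
\qed

We now prove the theorem. Put $w=n/(L^4\sqrt{M(C)})$. If $w<1$, which includes the case $M(C)=\infty$, then $\min\{\sqrt{M(C)},n\}/n\ge L^{-4}$. In this case (\ref{point}) follows from Lemma \ref{lem:window} with $\epsilon/3$ in place of $\epsilon$.

Suppose that $w\ge1$. Fix a smooth function $0\le\psi\le1$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\check\psi(x)=(2\pi)^{-1}\int\psi(\theta)e^{i\theta x}d\theta$. By Fourier inversion and Lemma \ref{lem:cf}, $P_C(D_n=k)$ differs by a negligible amount from
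\[
\frac1{2\pi}\int_{-\pi}^{\pi}\psi(w\theta)\,Ee^{i\theta(D_n-k)}\,d\theta=\frac1w\,E\check\psi\Bigl(\frac{D_n-k}w\Bigr).
\]
The function $\check\psi$ is bounded and decays faster than any power, and $w\le n$. So the right side is at most $Kw^{-1}P_C(|D_n-k|\le n^{1+\epsilon/3})$ plus a negligible term. Lemma \ref{lem:window} gives (\ref{point}). The negligible terms are absorbed because the fraction in (\ref{point}) is at least $1/(3n^2)$.
\qed

\vskip3mm
\noindent{\bf Proof of Theorem \ref{thm:upper}}

Let $k$ be central, so that $|t_n(k)|\le K\sqrt{L/n}$. By (\ref{hoeff}), the values $|t|>L/\sqrt n$ make a negligible contribution to $m_n(k)$. Condition $A(\eta)$ applies to all the other values of $t$. We have
\begin{equation}\label{interp}
\min(\sqrt M,n)\le M^\eta\min(M,n^2)^{1/2-\eta}.
\end{equation}
Theorem \ref{thm:point} and (\ref{prior}) therefore give $m_n(k)\le n^{b-2+o(1)}\,n^{1-2\eta}$. By (\ref{Rm}), this proves (i).

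For (ii), fix $0<\gamma'<\gamma$ and put $B=n^{2\gamma'/(1-2\eta)}$. Split the contribution of $|t|\le L/\sqrt n$ to $m_n(k)$ into $m_n^-(k)$, from copulas with $M(C)\le B$, and $m_n^+(k)$, from those with $M(C)>B$. By Theorem \ref{thm:point}, (\ref{prior}) and (\ref{interp}),
\[
m_n^-(k)\le n^{b-2+o(1)}B^{1/2-\eta}=n^{b-2+\gamma'+o(1)}.
\]
By (\ref{Rm}), every central $k$ with $R_n(k)\ge n^\gamma$ must then satisfy $m_n^+(k)\ge cn^{b-2+\gamma}$. On the other hand, $A(\eta)$ and Markov's inequality give
\[
\sum_km_n^+(k)\le Kn^{b-1/2}LB^{-\eta}.
\]
So there are at most $Kn^{3/2-\gamma}LB^{-\eta}$ such values of $k$. Each has null probability at most $Kn^{-3/2}$, whence
\begin{equation}\label{prob}
P_0(D_n\text{ is central},\ R_n\ge n^\gamma)\le Kn^{-\gamma}LB^{-\eta}\le Kn^{-\gamma'/(1-2\eta)} .
\end{equation}

The expected number of these events up to time $N$ is at most $KN^{1-\gamma'/(1-2\eta)}$. Apply Markov's inequality and the Borel--Cantelli lemma along $N=2^j$, and use monotonicity in $N$. Almost surely, the number is $O(N^{1-\gamma'/(1-2\eta)}\log^2N)$. By Lemma \ref{lem:null}, almost surely $D_n$ is central for all large $n$. Letting $\gamma'$ increase to $\gamma$ along a sequence proves (ii).
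\qed

\vskip3mm
\noindent{\bf Proof of Theorem \ref{thm:lower}}

Define
\[
m_{n,J}(k)=\int_{n^{-1/2}\le|t|\le1/5}P_{C_{v_J(t),J}}(D_n=k)\,\pi_n(t)\,dt .
\]
On this range $1/\log(1/|t|)\ge1/L$. Hence, for the model $\Pi^\eta$ and each $J\in\{2^4,2^5,\ldots\}$,
\begin{equation}\label{component}
m_n(k)\ge\omega_J\,m_{n,J}(k)/L .
\end{equation}

\begin{lemma}\label{lem:peak}
There is $c>0$ such that the following holds for every $\epsilon>0$ and all large $n$. Let $n\le J\le n^2$ and $w=n/\sqrt J$, and let $k_0$ be an integer with $|T_n(k_0)|\le\sqrt L/2$. Then at least $wn^{-\epsilon}$ central integers $k\in[k_0+n/10,\,k_0+9n/10]$ satisfy $m_{n,J}(k)\ge cn^{b-1}/w$.
\end{lemma}

\noindent\emph{Proof.}
Under $C_{v,J}$, let $G$ be the number of observations in $[0,v]^2$. Condition on which observations these are, with $G=g$. The conditional mean of $D_n$ is
\[
\mu(g)=\Bigl(1-\frac1{2J}\Bigr)\binom g2+\frac1{2J}\binom{n-g}2=\binom g2+\frac{(n-1)(n-2g)}{4J},
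\]
which does not depend on $v$.

Call a pair exceptional if it is concordant and in the lower block, or discordant and in the upper block. Such a pair lies in a single small square. Each discordance indicator has variance at most $1/(2J)$. Two pairs in the same block that share one observation are both exceptional with probability at most $1/J^2$, which bounds their covariance from above. All other covariances vanish. The conditional variance of $D_n$ is thus at most $n^2/J+n^3/J^2\le2w^2$. By Chebyshev's inequality,
\begin{equation}\label{cheb}
P\bigl(|D_n-\mu(g)|\le2w\bigm|G=g\bigr)\ge1/2 .
\end{equation}

Let $g$ be the smallest nonnegative integer with $\mu(g)\ge k_0+n/7$. We have $\mu(j)=j^2/2+O(n)$ and $\mu(j)-\mu(j-1)\le j$ for $1\le j\le n$, and $k_0=n^2/4+O(n^{3/2}\sqrt L)$. It follows that
\[
g/n=2^{-1/2}+O(\sqrt{L/n}),\qquad k_0+n/7\le\mu(g)\le k_0+n/7+g .
\]
Since $1/7+2^{-1/2}<0.9$ and $w\le\sqrt n$, the interval $I=[\mu(g)-2w,\mu(g)+2w]$ lies in $[k_0+n/10,k_0+9n/10]$. All its integers are central, because $n/\sigma_n\to0$.

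For $|v-g/n|\le n^{-1/2}$, Stirling's formula gives $P(G=g)\ge cn^{-1/2}$. By (\ref{tauv}), the corresponding values of $t$ are $O(\sqrt{L/n})=o(n^{-b})$ and fill an interval of length at least $4n^{-1/2}$. The part of it with $|t|\ge n^{-1/2}$ has length at least $2n^{-1/2}$. By (\ref{prior}) and (\ref{cheb}), there is $c_1>0$ with
\[
\sum_{k\in I}m_{n,J}(k)\ge c_1n^{b-1}.
\]
As $w\ge1$, the interval $I$ contains at most $5w$ integers. Those with $m_{n,J}(k)\ge c_1n^{b-1}/(10w)$ therefore carry mass at least $c_1n^{b-1}/2$.

Finally, Theorem \ref{thm:point} with $M\le5J$, together with (\ref{prior}), gives $m_{n,J}(k)\le K_\epsilon n^{b-1+\epsilon/2}/w$ for every $k$. So there are at least $wn^{-\epsilon}$ such integers when $n$ is large.
\qed

Let $\mathcal F_n$ be the $\sigma$-field generated by the orderings of $x_1,\ldots,x_n$ and of $y_1,\ldots,y_n$.

\begin{lemma}\label{lem:step}
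For $0\le l\le n-1$, we have $P_0(D_n-D_{n-1}=l\mid\mathcal F_{n-1})\ge\min(l+1,n-l)/n^2$.
\end{lemma}

\noindent\emph{Proof.}
Among the first $n-1$ observations, let $A_i$ be the $i$ with the smallest abscissas and $B_j$ the $j$ with the smallest ordinates. Suppose that the new observation exceeds exactly $i$ earlier abscissas and $j$ earlier ordinates. Then $D_n-D_{n-1}=|A_i\triangle B_j|$. Under $H_0$, the pair $(i,j)$ is uniform on $\{0,\ldots,n-1\}^2$ and independent of $\mathcal F_{n-1}$.

As $j$ runs from 0 to $n-1$, the number $|A_i\triangle B_j|$ moves from $i$ to $n-1-i$ in steps of $\pm1$. It therefore takes the value $l$ for each $i$ with $0\le i\le\min(l,n-1-l)$.
\qed

Fix $1/2-\eta\le\gamma<\gamma'<1-2\eta$, and put $\beta=\gamma'/(1-2\eta)\in(1/2,1)$. For each $n$ let $J$ be the power of 2 with $n^{2\beta}\le J<2n^{2\beta}$. For large $n$ we have $n\le J\le n^2$, and $w=n/\sqrt J\asymp n^{1-\beta}$. By (\ref{Rm}) and (\ref{component}), every integer supplied by Lemma \ref{lem:peak} satisfies
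\[
R_n(k)\ge\frac{c\,n\,\omega_J}{wL}\ge\frac{c\,n^{\beta(1-2\eta)}}{L^3}=\frac{c\,n^{\gamma'}}{L^3}\ge n^\gamma .
\]

By Lemma \ref{lem:null} and $|D_n-D_{n-1}|<n$, almost surely $k_0=D_{n-1}$ meets the hypothesis of Lemma \ref{lem:peak} for all large $n$. By Lemma \ref{lem:step}, $D_n$ then equals each of the supplied integers with conditional probability at least $1/(10n)$. Thus, for any $0<\epsilon<1-\beta$, almost surely
\[
P_0(R_n\ge n^\gamma\mid\mathcal F_{n-1})\ge c\,n^{-\beta-\epsilon}\quad\text{for all large }n .
\]

We apply L\'evy's extension of the Borel--Cantelli lemma \citep[Theorem 12.15]{Williams}. For events $E_n\in\mathcal F_n$, it states that
\[
\frac{\sum_{n\le N}1_{E_n}}{\sum_{n\le N}P(E_n\mid\mathcal F_{n-1})}\longrightarrow1
\]
almost surely on the event that the denominator diverges. With $E_n=\{R_n\ge n^\gamma\}$, we obtain almost surely $W_N(\gamma)\ge cN^{1-\beta-\epsilon}$ for all large $N$.

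Let $\epsilon$ decrease to 0 and $\gamma'$ decrease to $\gamma$ along sequences. Together with Theorem \ref{thm:upper}(ii), this gives the formula for $W_N(\gamma)$. In particular, $R_n\ge n^\gamma$ infinitely often. Letting $\gamma$ increase to $1-2\eta$ along a sequence, and using Theorem \ref{thm:upper}(i) and Lemma \ref{lem:null}, gives the upper limit.
\qed

\vskip3mm
\noindent{\bf Proof of Corollary \ref{cor}}

By (\ref{workingrate}), almost surely $\EBF=n^{1/2-b+o(1)}/R_n$, and $D_n$ is eventually central. For (i), use (\ref{prob}) with $\eta=0$ and any $0<\gamma<1/2-b$. Parts (ii) and (iii) follow from Theorem \ref{thm:upper}(i) and Theorem \ref{thm:lower}, since
\[
(1/2-b)-(1-2\eta)=2(\eta-\eta^\ast).
\]
For (iv), let $\epsilon>0$ be small. Apart from finitely many $n$, the count lies between $W_N(1/2+\epsilon)$ and $W_N(1/2-\epsilon)$. Theorem \ref{thm:upper}(ii) bounds the latter for every model satisfying $A(\eta)$. Theorem \ref{thm:lower} evaluates the former for $\Pi^\eta$, because $1/2-\eta\le1/2+\epsilon<1-2\eta$. As $\epsilon\to0$, both exponents tend to $(1-4\eta)/(2-4\eta)$.
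\qed

\end{document}
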